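\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\spoa}{\textup{SPoA}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eoe}{\hfill$\triangleleft$}

\begin{document}
\title{The Sequential Price of Anarchy of Set Packing Games with Shared Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider set packing games in which $n$ players move one after the other, several of them may claim the same item, and a sharing rule divides it. We determine the price of anarchy of $\alpha$-approximate subgame perfect equilibria. For every budget balanced rule that depends only on the order and number of the claims on an item, the worst case over all $n$ is exactly $1+\alpha/s$, where $s$ is the share guaranteed to the first claimant. Hence first come, first served is the only optimal rule of this kind. As $n$ grows, no scheme of nonnegative item-by-item payments beats its ratio $\alpha+1$. For equal sharing, the ratio is asymptotic to $\alpha n/4$ in general games and to $\alpha n/\ln n$ in symmetric games. The former is a case of a sharp formula for all monotone rules whose first share is positive, regularly varying and tends to zero.
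\end{abstract}

\section{Introduction}
In a set packing game, each of $n$ players selects a feasible set of weighted items, and no item can be selected twice. De Jong and Uetz~\cite{JU} introduced these games as a model for decentralized service systems. They proved that $\alpha$-approximate Nash equilibria and $\alpha$-approximate subgame perfect equilibria both have price of anarchy $\alpha+1$. In symmetric games, sequential play improves this to $\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)$. They close by asking what happens when several players may select the same item, which is then allocated fractionally or by lottery.

We answer this question for sequential play. The difficulty is that a payoff now depends on later moves, so a player has to anticipate how all her successors will react. For Nash equilibria this makes no difference, and the bound $\alpha+1$ holds however the items are divided. For subgame perfect equilibria it turns out to be decisive.

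A \emph{sharing rule} specifies which fraction of an item goes to the $p$-th of $k$ claimants. Let $\varphi(k)$ be the share of the first of $k$ claimants, and let $s=\inf_k\varphi(k)$. Our results hold for every fixed $\alpha\ge1$, and they are as follows.
\begin{enumerate}
\item For every budget balanced sharing rule, the sequential price of anarchy over all numbers of players equals $1+\alpha/s$ (Theorem~\ref{thm:main}). It is bounded if and only if $s>0$, and only first come, first served attains $\alpha+1$.
\item As $n\to\infty$, no scheme of nonnegative payments, made item by item and in proportion to the weights, beats $\alpha+1$. The scheme may depend on $n$ and on the identities of the players, and it need not respect a budget (Theorem~\ref{thm:pay}).
\item Suppose that additional claims never raise a share, and that $\varphi$ is positive, tends to zero and is regularly varying of index $-\gamma$. Then the sequential price of anarchy for $n$ players is asymptotic to
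\[
\frac{\alpha}{(1+\gamma)^{1+\gamma}\,\varphi(n)}
\]
(Theorem~\ref{thm:growth}). For equal sharing this is $\alpha n/4$.
\item For symmetric games with equal sharing, it is asymptotic to $\alpha n/\ln n$ (Theorem~\ref{thm:sym}). The same ratio holds for general games with equal sharing when the order of play is random, or is chosen optimally.
\end{enumerate}
For example, take exact equilibria of symmetric games. If a contested item goes to the first claimant, the loss is a factor of at most $e/(e-1)\approx1.58$. If it is assigned by a fair lottery, the loss can be about $n/\ln n$.

The lower bounds rest on one observation: threats by later players can be made credible at a negligible cost in welfare. The instances are general set systems, and they are not of polynomial size. As in~\cite{JU}, we measure the worst equilibrium. For the bound $n/4$ we also show that the equilibrium can be made unique, if the feasible sets need not be downward closed.

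\section{Motivation \& Related Work}
A portal that posts jobs to service providers has to decide what to do when two providers ask for the same job. A lottery looks fairer than rewarding the faster one. Our results say what this choice costs when providers see earlier requests and plan ahead.

With equal sharing, our games are the market sharing games of Goemans et al.~\cite{GLMT}, with arbitrary feasible sets as in Brethouwer et al.~\cite{BJUS}. They are valid utility games, so their price of anarchy for Nash equilibria is at most~$2$~\cite{Vetta}. Gairing~\cite{Gairing} found a rule that lowers it to $e/(e-1)$. Konda et al.~\cite{Konda} showed that such a redesign of payoffs cannot beat the factor $2$ for one round of myopic best responses. Theorem~\ref{thm:pay} is a counterpart for farsighted players.

The sequential price of anarchy is due to Paes Leme et al.~\cite{PST}. It can exceed the price of anarchy~\cite{Bilo}, and Correa et al.~\cite{Correa} used punishments by later players to show that it is unbounded in routing games with linear latencies. For equal sharing, Deng et al.~\cite{Deng} analyze the sequential game with two players. Blum et al.~\cite{Blum} show that sequential market sharing can be very inefficient if players merely use undominated strategies, in which case the threats they fear need not be credible. We know of no earlier determination of the growth rate for subgame perfect equilibria under equal sharing, and of no characterization for general rules.

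Two ideas below come from repeated games. Punishing only the most recent deviator follows Abreu~\cite{Abreu}. Using several equilibria at the end of a finite game to discipline earlier moves follows Benoit and Krishna~\cite{BK}. In our setting every player moves only once, and all rewards and punishments have to be built from shared items of small total weight.

\section{Preliminaries}
There is a finite set $J$ of items with weights $w_j\ge0$, and $w(T)=\sum_{j\in T}w_j$. Player $i$ has a downward closed family $\cS_i\subseteq2^J$. The players move in the order $1,\dots,n$. Each sees all earlier moves and \emph{claims} a set $S_i\in\cS_i$. The quality of a profile $S$ is $w(S):=w(\bigcup_iS_i)$. An optimal profile $\opt$ can be taken to consist of disjoint sets $\opt_i$.

A \emph{sharing rule} $f$ consists of numbers $f(p,k)\ge0$ for $1\le p\le k$, with $f(1,1)=1$ and $\sum_pf(p,k)\le1$. It is \emph{budget balanced} if all these sums equal~$1$. If item $j$ has $k_j$ claimants, of whom $p_{ij}-1$ precede player $i$, then her payoff is
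\[
u_i(S)=\sum\nolimits_{j\in S_i}w_j\,f(p_{ij},k_j)\,.
\]
Note that $\sum_iu_i(S)\le w(S)$. We write $\varphi(k)=f(1,k)$ and $s=\inf_k\varphi(k)$. \emph{Equal sharing} is the rule $f(p,k)=1/k$. \emph{First come, first served} is the rule with $\varphi\equiv1$, and it corresponds to the model of~\cite{JU}. A rule is \emph{monotone} if $f(p,k+1)\le f(p,k)$ and $f(p+1,k+1)\le f(p,k)$ for all $p\le k$.

A strategy of player $i$ prescribes an action at each \emph{node}, that is, for each sequence $S_1,\dots,S_{i-1}$. A strategy profile is an \emph{$\alpha$-approximate subgame perfect equilibrium}, or \emph{$\alpha$-equilibrium}, if at no node another action pays the mover more than $\alpha$ times what the prescribed action pays, given that her successors follow their strategies. For $\alpha=1$ we speak of an \emph{exact} equilibrium. By backward induction, every subgame has one. We will often use the following immediate fact.
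\begin{quote}
$(\ast)$\quad A sequence of actions is the outcome of an $\alpha$-equilibrium if, after every single deviation from it, the remaining subgame has an exact equilibrium that pays the deviator at most $\alpha$ times her original payoff.
\end{quote}

The \emph{sequential price of anarchy} $\spoa_n(f)$ is the supremum of $w(\opt)/w(S)$ over all games with $n$ players and $w(\opt)>0$, and all outcomes $S$ of $\alpha$-equilibria. It is nondecreasing in $n$, as we can add players who cannot claim anything. Let $\spoa(f)=\sup_n\spoa_n(f)$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $H_n=\sum_{k\le n}1/k$.

\section{An Illustrating Example}
\begin{example}\label{ex:small}
There are three players, equal sharing, and items $x,y,a,b$ with weights $2,1,4,4$. The maximal feasible sets are $\{x\}$ and $\{y\}$ for player~1, $\{a\}$ and $\{b\}$ for player~2, and $\{a\}$ and $\{b,x\}$ for player~3. \eoe
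\end{example}
If player 2 claims $b$, then $\{a\}$ is a best response of player 3. If player 2 claims $a$, then $\{b,x\}$ is. Player 2 earns $4$ in both cases. So she may claim $a$ exactly when player 1 has claimed $x$. Then $x$ is worth only $1$ to player 1, and $(\{y\},\{b\},\{a\})$ is the outcome of an exact equilibrium. It is not a Nash equilibrium, because $x$ is left free.

Player 3 carries out a threat here, and player 2 makes it credible. The items $a$ and $b$ used for this weigh more than the item $x$ that is lost. We will see that one such device can threaten arbitrarily many players without getting heavier.

\section{Warmup: An Upper Bound for Every Rule}
In an $\alpha$-approximate Nash equilibrium $S$, player $i$ could switch to the unclaimed part of $\opt_i$ and keep all of it. Summing over the players gives $w(\opt)\le(\alpha+1)w(S)$ for every sharing rule, as in~\cite{JU}. In the sequential game her successors may follow her. But successors who are able to do so have access to unclaimed items themselves, so they must also earn something. To make use of this, let $h_0=1$ and
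\begin{equation}\label{eq:h}
h_t=\min_{1\le m\le t}\frac{\varphi(m)+(m-1)h_{t-1}}{m}\qquad(t\ge1)\,.
\end{equation}
Each $h_t$ is a convex combination of $\varphi(1),\dots,\varphi(t)$. Hence $h_t\ge\min_{m\le t}\varphi(m)$, and using the minimizing $m$ in the next step gives $h_{t+1}\le h_t$. Taking limits in~\eqref{eq:h} shows $\lim_th_t\le\varphi(m)$ for every $m$. So $h_t$ decreases to $s$.

\begin{theorem}\label{thm:ub}
For every sharing rule, $\spoa_n(f)\le1+\alpha/h_n\le1+\alpha/s$.
\end{theorem}
\begin{proof}
Let $S$ be the outcome of an $\alpha$-equilibrium, and let $U$ be the set of unclaimed items. Put $c_i=\max_{T\in\cS_i}w(T\cap U)$ and $C_i=\sum_{l\ge i}c_l$. Then $w(\opt)\le w(S)+C_1$.

Fix player $i$ and let $t=n-i+1$. Suppose that she claims a set $T$ with $w(T\cap U)=c_i$, and that her successors follow their strategies. She is the first claimant of each $j\in T\cap U$. Let $m_j\le t$ be the resulting number of claimants. Whatever a successor $l$ does, she claims weight at most $c_l$ in $U$. Therefore
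\[
\sum\nolimits_{j\in T\cap U}w_j(m_j-1)\le C_{i+1}\,.
\]
By~\eqref{eq:h} we have $\varphi(m_j)\ge h_t-(m_j-1)(h_{t-1}-h_t)$, and so
\[
\alpha u_i(S)\ge\sum_{j\in T\cap U}w_j\varphi(m_j)\ge h_tc_i-(h_{t-1}-h_t)C_{i+1}=h_tC_i-h_{t-1}C_{i+1}\,.
\]
The sum over $i$ telescopes to $\alpha w(S)\ge h_nC_1$.\qed
\end{proof}
Note that this proof does not need the families $\cS_i$ to be downward closed.

\section{The Sequential Price of Anarchy}
The main result of this section is the following, where $\alpha/0=\infty$.
\begin{theorem}\label{thm:main}
$\spoa(f)=1+\alpha/s$ for every budget balanced sharing rule $f$.
\end{theorem}

\subsection{Credible Threats}
We first generalize Example~\ref{ex:small}. Take any game, and call its players \emph{ordinary}. Let $\Sigma$ be a finite set of \emph{instructions}. An instruction $\sigma$ consists of sets $P_1(\sigma),\dots,P_K(\sigma)\subseteq J$, each of weight at most $c>0$. We append a \emph{monitor}, followed by $K$ \emph{enforcers}.

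\begin{lemma}\label{lem:enf}
Let $f(2,2)\le1-\eta$ with $\eta>0$. There are feasible sets for the monitor and the enforcers, using new items of total weight $4Kc/\eta$, with the following property. After any moves of the ordinary players and for any $\sigma\in\Sigma$, the remaining subgame has an exact equilibrium in which the monitor claims nothing in $J$, and each enforcer $e$ claims exactly $P_e(\sigma)$ in $J$.
\end{lemma}
\begin{proof}
The new items form a system of independent halves, as in Feige's partition systems~\cite{Feige}. Let $g=4c/\eta$. For each enforcer $e$ and each $Z\subseteq\Sigma$, create an item $(e,Z)$ of weight $g2^{-|\Sigma|}$. The feasible sets of the monitor and of enforcer $e$ are the subsets of
\[
A(\sigma)=\{(e',Z):1\le e'\le K,\ \sigma\notin Z\}\quad\text{and}\quad B_e(\sigma)=\{(e,Z):\sigma\in Z\}\cup P_e(\sigma)\,,
\]
respectively, for $\sigma\in\Sigma$.

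Let the monitor claim $A(\sigma)$. At all nodes after this move, let enforcer $e$ claim $B_e(\sigma)$. She then earns at least $g/2$. A subset of $B_e(\sigma)$ is no better, since her successors do not react. A subset of $B_e(\sigma')$ with $\sigma'\ne\sigma$ pays at most $g/4+(1-\eta)g/4+c=g/2$. The monitor earns $Kg/2$, and none of her feasible sets weighs more than that. After other moves of the monitor, use any exact equilibrium.\qed
\end{proof}
The weight of the new items does not depend on $|\Sigma|$. The proof uses only three properties of the payoffs: all shares that can occur lie in $[0,1]$, a sole claimant gets $1$, and an enforcer who joins the monitor gets at most $1-\eta$.

\subsection{A Matching Lower Bound}
\begin{example}\label{ex:stars}
Assume $f(2,2)<1$. Fix $\eps>0$ and $K\ge1$ with $\varphi(K+1)\le s+\eps$. There are $N$ groups of $k$ ordinary players, and each group has a common item of weight $1$. The $p$-th player of a group can claim either this item or a private item of weight $\alpha f(p,k)/(s+\eps)$. Append a monitor and $K$ enforcers. For each private item, one instruction tells all enforcers to claim it. There is also the empty instruction. \eoe
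\end{example}

\begin{proof}[of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:ub}. If $f(2,2)<1$, consider Example~\ref{ex:stars}. Let all ordinary players claim their common items, followed by the empty instruction. After a deviation, let the enforcers claim the private item of the first deviator, whatever the other ordinary players do. This is possible by Lemma~\ref{lem:enf}, and we fill in the moves of those other players by backward induction. The $p$-th player of a group earns $f(p,k)$, and at most $\alpha f(p,k)$ if she deviates. By $(\ast)$ we have the outcome $S$ of an $\alpha$-equilibrium, and $w(S)=N+O(1)$ as $N\to\infty$.

Alternatively, give each common item to the player with the smallest share in its group, and give all others their private items. By budget balance,
\[
w(\opt)\ge N\Bigl(1+\frac{\alpha(1-1/k)}{s+\eps}\Bigr)\,.
\]
Now let $N\to\infty$, then $k\to\infty$, and then $\eps\to0$.

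If $f(2,2)=1$, then $\varphi(2)=s=0$. Let each of the first $n-1$ players have one item of weight $1$, and let player $n$ be able to claim any one of these items. She earns $1$ whichever she picks. Let her pick the most recently claimed item if there is one, and any item otherwise. Then it is an exact equilibrium for the others never to claim anything, and the ratio is $n-1$.\qed
\end{proof}

\begin{corollary}
A budget balanced sharing rule has bounded sequential price of anarchy if and only if $s>0$. The minimum among these rules is $\alpha+1$, and only first come, first served attains it.
\end{corollary}

\subsection{Other Objectives}
The same argument applies beyond set packing. In this subsection only, let the quality of a profile be $\sum_jw_jv(k_j)$, for any $v\ge0$ with $v(0)=0$, and drop the condition $\sum_pf(p,k)\le1$. Assume instead that $f(p,k)\in[0,1]$ is nonincreasing in $k$, and that $f(2,2)<f(1,1)=1$. Put $f(p,\infty)=\lim_kf(p,k)$. Call a profile $S$ \emph{defensible} if
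\[
\alpha u_i(S)\ge\sum\nolimits_{j\in T}w_jf(p_{ij},\infty)\qquad\text{for all $i$ and all }T\in\cS_i\,.
\]
This condition compares a payoff only with what is left under the worst conceivable threat, credible or not.

\begin{theorem}\label{thm:folk}
Under these assumptions, the sequential price of anarchy over all numbers of players equals the worst ratio between the quality of an optimum and that of a defensible profile.
\end{theorem}
\begin{proof}
Every equilibrium outcome is defensible, since $f(p,k)\ge f(p,\infty)$. Conversely, let $S$ be defensible in a game with $n$ players, and let $\eps>0$. Choose $K\ge n$ with $w(J)(f(p,K)-f(p,\infty))\le\eps$ for all $p\le n$. Give player $i$ a new item $e_i$ of weight $\eps$, and add the subsets of $S_i\cup\{e_i\}$ to $\cS_i$. Play $N$ disjoint copies of this game in turn, followed by a monitor and $K$ enforcers.

In each copy, let player $i$ claim $S_i\cup\{e_i\}$. All enforcers are instructed to claim the set chosen by the first deviator, if there is one. A subset of $S_i\cup\{e_i\}$ then pays at most $u_i(S)+\eps$, because $K\ge n$. Any other deviation pays at most $\alpha u_i(S)+\eps$. So $(\ast)$ applies as before. The weight added by Lemma~\ref{lem:enf} is independent of $N$. Let $N\to\infty$ and then $\eps\to0$.\qed
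\end{proof}
In particular, paying $f(p,\infty)$ regardless of later claims is never worse than using $f$, since the equilibrium outcomes of that rule are defensible for $f$.

\section{Payment Schemes}
We return to the quality $w(S)$. A \emph{payment scheme} for $n$ players consists of arbitrary numbers $\xi_i(Q)\ge0$ for $i\in Q\subseteq\{1,\dots,n\}$, with $\xi_i(\{i\})>0$. If $Q$ is the set of claimants of item $j$, then player $i\in Q$ is paid $w_j\xi_i(Q)$ for it.

\begin{theorem}\label{thm:pay}
For all $\alpha\ge1$ and $\delta>0$ there is an $n_0$ such that every payment scheme for $n\ge n_0$ players has sequential price of anarchy at least $\alpha+1-\delta$.
\end{theorem}
\begin{proof}
Scaling the payoffs of a player does not change the equilibria, so assume $\xi_i(\{i\})=1$. Fix a small $\eps>0$. Players who are not mentioned below cannot claim anything.

Suppose first that $\xi_i(\{i,k\})\ge1-\eps$ for some $i\ne k$. Let both players be able to claim an item of weight $1$, and give $i$ as an alternative a private item of weight $\alpha(1-\eps)$. There is an $\alpha$-equilibrium in which $k$ always claims the common item and $i$ joins her. The ratio is $1+\alpha(1-\eps)$.

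Otherwise, all shares in pairs are below $1-\eps$. Color each pair $i<k$ by $\lfloor\xi_i(\{i,k\})/\eps\rfloor$. By Ramsey's theorem, for any $N$ and large $n$ there are $2N+2$ players whose pairs all have the same color. Make the last two a monitor and an enforcer $e$, and split the others into $N$ pairs $i<k$. Each pair has items $x,y,z$ of weights $1,\alpha,\eps$. Player $k$ can claim $x$, and the maximal sets of player $i$ are $\{x,z\}$ and $\{y\}$. An instruction is one of the items $y$, or is empty. No item can have three claimants, so Lemma~\ref{lem:enf} applies with $\eta=\eps$ and $c=\alpha$.

Let each $k$ claim $x$ at all her nodes, which is optimal. Let each $i$ claim $\{x,z\}$ as long as nobody has deviated. The enforcer claims the item $y$ of the first pair that deviates, if any. Player $i$ earns $\xi_i(\{i,k\})+\eps\ge\xi_i(\{i,e\})$. Dropping items does not help her, and $\{y\}$ pays $\alpha\xi_i(\{i,e\})$. By $(\ast)$ the ratio is at least
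\[
\frac{N(1+\alpha)}{N(1+\eps)+4\alpha/\eps}\,.
\]
It remains to choose $\eps$ small and then $N$ large.\qed
\end{proof}
For $\alpha=1$, the best schemes therefore have limiting ratio $2$ under sequential play, whereas $e/(e-1)$ is possible under simultaneous play~\cite{Gairing}.

\section{Growth with the Number of Players}
When $s=0$, it remains to determine how fast $\spoa_n(f)$ grows. A positive sequence $\varphi$ is \emph{regularly varying of index $-\gamma$} if $\varphi(\lfloor xk\rfloor)/\varphi(k)\to x^{-\gamma}$ for every $x>0$. We use three standard properties~\cite[Sect.~1.5]{BGT}.
\begin{itemize}
\item[(R1)] If $m_t\sim xt$ with $x>0$, then $\varphi(m_t)\sim x^{-\gamma}\varphi(t)$.
\item[(R2)] $\sum_{t\le n}t^\gamma\varphi(t)\sim n^{1+\gamma}\varphi(n)$, and this tends to infinity.
\item[(R3)] If $\beta<\gamma$, then $\min_{m\le n}m^\beta\varphi(m)\sim n^\beta\varphi(n)$.
\end{itemize}

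\begin{theorem}\label{thm:growth}
Let $f$ be a monotone sharing rule such that $\varphi$ is positive, tends to zero, and is regularly varying of index $-\gamma\le0$. Then
\[
\spoa_n(f)\sim\frac{\alpha}{(1+\gamma)^{1+\gamma}\,\varphi(n)}\,.
\]
\end{theorem}

We begin with the lower bound. Enforcers are too expensive to be used in large numbers. We therefore keep a constant number of them, and let the ordinary players do nearly all the punishing.

\begin{example}\label{ex:chain}
Fix $\eps\in(0,1)$. For $t\ge1$ let
\[
d_t=t^\gamma,\qquad c_t=(1-\eps)d_t,\qquad m_t=1+\Bigl\lfloor\sum\nolimits_{l<t}c_l/d_t\Bigr\rfloor,\qquad r_t=d_t\varphi(m_t)/\alpha\,.
\]
Then $m_t\sim(1-\eps)t/(1+\gamma)$. Choose $K$ such that $r_t\le\eps d_t$ for all $t>K$. There are $n+1$ players, numbered backwards: the ordinary players $n,\dots,K+1$, then a monitor, and then the enforcers $K,\dots,1$.

We describe sets as finite unions of half-open intervals, with length as weight. The items are the atoms generated by the finitely many sets we define. Each ordinary player $t$ has two intervals $O_t$ and $R_t$ of lengths $d_t$ and $r_t$, and all these intervals are disjoint.

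For a set $T$ with $w(T)\le d_t$, lay out $T$ on a circle of circumference $w(T)$. Going around it, cut consecutive arcs $P_l(t,T)$ of length $c_lw(T)/d_t$ for $l=1,\dots,t-1$, as in McNaughton's wrap-around rule~\cite{McN}. As $c_l\le d_t$, no arc overlaps itself. We have $w(P_l(t,T))\le c_l$, and every point of $T$ lies in at least $m_t-1$ arcs.

A \emph{state} is either the symbol $\bot$, with $P_l(\bot)=\emptyset$ for all $l$, or a pair $(t,T)$ with $T\in\cT_t$. Here we define, for $t=n,\dots,K+1$ in this order,
\[
\cT_t=\{O_t,R_t\}\cup\{R_t\cup P_t(t',T):t'>t,\ T\in\cT_{t'}\}\,.
\]
Each set in $\cT_t$ weighs at most $d_t$, because $r_t+c_t\le d_t$. Player $t$ can claim the subsets of these sets. The monitor and the enforcers are given by Lemma~\ref{lem:enf}, with the states as instructions and $c=d_K$. The lemma applies since $f(2,2)\le1-\varphi(2)<1$. \eoe
\end{example}

\begin{proof}[of Theorem~\ref{thm:growth}]
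In Example~\ref{ex:chain}, start in state $\bot$. In state $\sigma$, an ordinary player $t$ is to claim $R_t\cup P_t(\sigma)$. If she claims any other set, the state becomes $(t,T)$, where $T\in\cT_t$ contains the set she claimed. The final state is the instruction for the enforcers.

Consider any node of an ordinary player $t$. No set in $\cT_{t'}$ with $t'>t$ meets $R_t$. So if she complies, neither a predecessor nor a successor claims any part of $R_t$, and she earns at least $r_t$. If she deviates, each of her items is claimed by at least $m_t-1$ successors. By monotonicity, $f(p,k)\le\varphi(k-p+1)\le\varphi(m_t)$ whenever $k-p\ge m_t-1$. So she earns at most $d_t\varphi(m_t)=\alpha r_t$. Hence we have an $\alpha$-equilibrium.

Its outcome $S$ consists of the sets $R_t$ and the new items of Lemma~\ref{lem:enf}, whose weight does not depend on $n$. By (R1) and (R2),
\[
w(S)\sim\frac1\alpha\Bigl(\frac{1+\gamma}{1-\eps}\Bigr)^{\gamma}n^{1+\gamma}\varphi(n)\,,\qquad\text{while}\qquad w(\opt)\ge\sum_{t>K}d_t\sim\frac{n^{1+\gamma}}{1+\gamma}\,.
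\]
As $\varphi(n+1)\sim\varphi(n)$ and $\eps$ is arbitrary, the lower bound follows.

For the upper bound, by Theorem~\ref{thm:ub} it suffices to show
\begin{equation}\label{eq:hn}
h_n\ge(1-o(1))(1+\gamma)^{1+\gamma}\varphi(n)\,.
\end{equation}
For $\gamma=0$ this follows from $h_n\ge\min_{m\le n}\varphi(m)=\varphi(n)$. Otherwise fix $0<\beta<\gamma$, and let $h'_t$ be the sequence~\eqref{eq:h} for the shares $m^{-\beta}$. The recursion is monotone and homogeneous in $\varphi$, so (R3) gives $h_n\ge(1-o(1))n^\beta\varphi(n)h'_n$. Substituting $x=1/m$,
\[
h'_t\ge h'_{t-1}+\min_{x\ge0}\bigl(x^{1+\beta}-xh'_{t-1}\bigr)=h'_{t-1}-\beta\Bigl(\frac{h'_{t-1}}{1+\beta}\Bigr)^{1+1/\beta}.
\]
Since $h'_t\to0$, this implies
\[
(h'_t)^{-1/\beta}-(h'_{t-1})^{-1/\beta}\le(1+\beta)^{-1-1/\beta}+o(1)\,.
\]
Summing over $t$ yields $h'_n\ge(1-o(1))(1+\beta)^{1+\beta}n^{-\beta}$. Letting $\beta\to\gamma$ proves~\eqref{eq:hn}.\qed
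\end{proof}

\begin{corollary}\label{cor:rules}
The sequential price of anarchy for $n$ players is asymptotic to
\begin{itemize}
\item $\alpha n/4$ for equal sharing,
\item $\alpha(e-1)n/4$ for Gairing's rule $f(p,k)=\frac{(k-1)!}{e-1}\sum_{i\ge k}1/i!$, and
\item $\alpha\ln n$ for the rule $f(p,k)=1/(pH_k)$.
\end{itemize}
\end{corollary}
So Gairing's rule improves on equal sharing under simultaneous play, and is worse than equal sharing under sequential play.

Our equilibria use ties. For equal sharing these can be removed, by a construction in the spirit of the representation of potential games as congestion games~\cite{MS}.

\begin{proposition}
Let $\alpha=1$, and allow families $\cS_i$ that are not downward closed. Then the sequential price of anarchy of equal sharing is asymptotic to $n/4$, even among games with a unique subgame perfect equilibrium.
\end{proposition}
\begin{proof}
The upper bound did not use downward closure. We show that any exact equilibrium can be made unique by adding items of arbitrarily small total weight. Let $E_k$ be the set of all sequences $(T_1,\dots,T_k)$ in which $T_k$ is the action prescribed at node $(T_1,\dots,T_{k-1})$. For each $k$ and each $A=(A_1,\dots,A_k)$ with $A_i\subseteq\cS_i$, create an item of \emph{level} $k$. Add it to action $T$ of player $i$ if $i\le k$ and $T\in A_i$. Let $\chi_{i,T}(A)$ be $1$ if $T\in A_i$, and $-1$ otherwise. The item gets the nonnegative weight
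\[
\eps_k\Bigl(|E_k|+(-1)^{k-1}\sum_{(T_1,\dots,T_k)\in E_k}\ \prod_{i\le k}\chi_{i,T_i}(A)\Bigr)\,.
\]
For uniformly random $A$, the signs $\chi_{i,T}$ are independent and uniform. When $S$ is played, the share of player $k$ in the item depends only on $\chi_{1,S_1},\dots,\chi_{k,S_k}$, and its expectation does not depend on $S$. The expectation of this share times $\prod_i\chi_{i,T_i}$ is zero unless $T_i=S_i$ for all $i\le k$. In that case it is
\[
2^{-k}\sum_{m=0}^{k-1}\binom{k-1}{m}\frac{(-1)^{k-1-m}}{m+1}=\frac{(-1)^{k-1}}{k2^k}\,.
\]
So level $k$ pays player $k$ a constant, plus a positive bonus if she takes the prescribed action. She has no items of lower levels. If $\eps_1,\eps_2,\dots$ decrease fast enough, the higher levels together weigh less than her bonus. By backward induction, the prescribed action is then the unique best one at every node.\qed
\end{proof}

\section{Symmetric Games}
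A game is \emph{symmetric} if all players have the same family $\cS$. Throughout this section the rule is equal sharing.

\begin{theorem}\label{thm:sym}
For symmetric games with $n$ players and equal sharing, the sequential price of anarchy is at most $1+\alpha n/H_n$, and it is asymptotic to $\alpha n/\ln n$.
\end{theorem}
\begin{proof}[of the upper bound]
Let $U$ be the set of items left unclaimed by an equilibrium outcome $S$, and let $c=\max_{T\in\cS}w(T\cap U)$. The $t$-th last player can secure $c/t$. Hence $\alpha w(S)\ge cH_n$, while $w(\opt)\le w(S)+nc$.\qed
\end{proof}

For the lower bound we cannot use Lemma~\ref{lem:enf}, since early players could claim the monitor's items. We build a device that still works after any sequence of earlier moves. It gives only a tiny threat, which we then amplify.

\begin{example}\label{ex:sym}
Fix an integer $q\ge6$, and let $n$ be large. Put
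\[
D=\lceil4\log_2n\rceil,\qquad N=3n,\qquad a=\frac1{6qD},\qquad L=96q^2DN^2 .
\]
There are $3qn$ \emph{blocks}. Each consists of $L$ cyclically ordered \emph{cells}, which are items of weight $1/L$. A \emph{body} is a set of $L$ cells that meets at most $q$ blocks.

There are also $D$ \emph{lines}, each with positions $1,\dots,N$. Position $p$ of a line holds two items: a \emph{token} of weight $2a$ and a \emph{prize} of weight $a+a/(2p)$.

Fix a map $z$ from $\{1,\dots,N\}^D$ to the set of cells, such that $z$ takes all values on every box $\prod_{d=1}^D\{p_d,p'_d\}$ with $p_d\ne p'_d$ for all $d$. Such a map exists. There are $\Lambda=O(n^3\log n)$ cells, and a random map fails with probability at most $N^{2D}\Lambda\exp(-2^D/\Lambda)<1$.

For $x\in\{1,\dots,N\}^D$ let $|x|=\max_dx_d$. The \emph{arc} $A(x)$ consists of $\lfloor4qN^2/|x|^2\rfloor$ consecutive cells, starting at $z(x)$. It weighs at most $a/(4|x|^2)$. For $x,y$ with $x_d\neq y_d$ for all $d$, the \emph{key} $G(x,y)$ consists of $A(x)$ and, in each line $d$, the tokens at $x_d$ and $y_d$ and the prize at $x_d$. A key weighs at most $6Da=1/q$.

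A set is feasible if it is contained in the union of one body and one key. \eoe
\end{example}

Constants in the $O$-notation may depend on $q$. At a given node, a position or a block is \emph{fresh} if none of its items has been claimed. An action meets at most $q+1$ blocks, so there are always enough fresh blocks for the choices below. For $\tau\le n$, call a node \emph{$\tau$-admissible} if the number of players left, plus the number of earlier players who claimed a token or a prize, is at most $\tau$. This property passes to all later nodes. The mover at such a node finds three fresh positions among the first $3\tau$ of every line.

Let $x^*_d$ be the first fresh position of line $d$. The \emph{leading keys} at the node are the keys $G(x^*,y)$ in which all $y_d$ are fresh, and $A(x^*)$ is the \emph{leading arc}. It depends only on which tokens and prizes have been claimed. The \emph{current value} of a set is what it would pay the mover if nobody moved after her. This bounds from above what she finally gets from it.

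\begin{lemma}\label{lem:key}
Every leading key has maximum current value among all keys. By her choice of a leading key, the mover can make the leading arc of the next player start at any given cell.
\end{lemma}
\begin{proof}
Compare a leading key with a key $G(x,y)$. In a line with $x_d=x^*_d$, the leading key is at least as good. This settles the case $x=x^*$, since then the arcs coincide. In a line with $x_d>x^*_d$, the prize is smaller by at least $a/(2x_d^2)$. In a line with $x_d<x^*_d$, position $x_d$ is not fresh. If its token has been claimed, at least $a$ is lost on the token and at most $a/2$ is gained on the prize. If its prize has been claimed, that prize is worth at most $3a/4$, a loss of at least $a/4$. So if $x\ne x^*$, the loss in the lines is at least $a/(4|x|^2)\ge w(A(x))$.

For the second claim, let $p_d$ and $p'_d$ be the second and third fresh positions of line $d$. If the mover takes one of them as $y_d$, the other becomes the first fresh position. So she can produce any point of the box $\prod_d\{p_d,p'_d\}$, on which $z$ takes all values.\qed
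\end{proof}

Fix $\tau$. We measure how much harm the last $t\le\tau$ players can credibly do. Let $\lambda_t\ge0$ be the largest number such that, for every $\tau$-admissible node with $t$ players left and every body $X$, the subgame has an exact equilibrium with
\[
\sum\nolimits_{j\in X}\frac{w_j}{1+k'_j}\le1-\lambda_t\,.
\]
Here $k'_j$ is the number of these $t$ players who claim $j$. Clearly $\lambda_0=0$. From now on we number the players backwards, so player $l$ has $l-1$ successors.

\begin{lemma}\label{lem:assign}
Consider a $\tau$-admissible node with $t\ge2$ players left and leading arc $F$. For $l=1,\dots,t$, let $P_l$ be a subset of one block, with $P_l\cap F=\emptyset$ and $w(P_l)\le\lambda_{l-1}$. Let $z_0$ be a cell such that the $4qN^2$ consecutive cells starting at $z_0$ avoid $F$. Then the subgame has an exact equilibrium in which each player $l$ claims $P_l$, and player $1$ claims an arc that starts at $z_0$ and has at least $\lfloor4qn^2/\tau^2\rfloor$ cells. Apart from these cells and $F$, only cells of fresh blocks are claimed.
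\end{lemma}
\begin{proof}
Reserve two fresh blocks for each player, all distinct and disjoint from $F$, $z_0$ and the sets $P_l$. Player $l$ claims $P_l$, cells of weight $1-w(P_l)$ in her first block, and a leading key. The arc of player $t$ is $F$. By Lemma~\ref{lem:key} we can choose the keys so that the arc of player $l$ lies in her second block for $1<l<t$, and the arc of player $1$ starts at $z_0$. The bound on its length follows from $|x^*|\le3\tau$.

No successor of player $l$ touches her key or her first block. So she earns at least $1-\lambda_{l-1}+V$, where $V$ is the maximum current value of a key at her node. Suppose she deviates to a subset of $X\cup G$, for a body $X$ and a key $G$. By the definition of $\lambda_{l-1}$, there is an exact equilibrium of the remaining subgame in which she gets at most $1-\lambda_{l-1}$ from $X$. She gets at most $V$ from $G$. Now apply $(\ast)$ with $\alpha=1$.\qed
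\end{proof}
When we do not specify $z_0$, we take it in a fresh block that avoids $F$. Sets $P_l$ that we do not specify are empty. With both defaults we call the equilibrium \emph{harmless}, as it touches no previously claimed cell outside $F$.

\begin{lemma}\label{lem:amplify}
There is a $T(\tau)=O(\log\tau+\log\log n)$, with $T(\tau)\ge2$, such that $\lambda_t\ge1-2/q$ for $T(\tau)\le t\le\tau$.
\end{lemma}
\begin{proof}
Say that $t$ players \emph{can hit $b$ cells} if, at every $\tau$-admissible node with $t$ players left and for every body $X$, some exact equilibrium claims at least $b$ cells of $X$. This implies $\lambda_t\ge b/(2L)$.

Given such a node and $X$, let $F$ be the leading arc, and let $B$ be a block that contains at least $L/q$ cells of $X$. Put $\ell=\lfloor4qn^2/\tau^2\rfloor\ge4q$. Summed over all $L$ starting cells in $B$, the runs of $\ell$ consecutive cells contain at least $\ell L/q$ cells of $X$. At most $8qN^2\le L/(2q)$ starting cells violate the condition on $z_0$ in Lemma~\ref{lem:assign}, and they contribute at most $\ell L/(2q)$. So some permitted run contains at least $\ell/(2q)$ cells of $X$. Hence any $t\ge2$ players can hit $\lceil\ell/(2q)\rceil\ge2$ cells.

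Suppose that $t$ players can hit $b\ge2$ cells whenever $t\ge t'$. Let $t\ge t'+6$. By Lemma~\ref{lem:assign}, the players $t'+1,\dots,t'+6$ can be made to claim disjoint subsets of $(X\cap B)\setminus F$, each with up to $\lfloor b/2\rfloor$ cells. This set has at least $L/(2q)$ cells, and $6\lfloor b/2\rfloor\ge2b$. So $t$ players can hit $\min\{2b,L/(2q)\}$ cells.

It follows that $\lambda_t\ge1/(4q)$ for $t\ge T_1:=2+6\lceil\log_2(L/\ell)\rceil$. Note that $L/\ell=O(D\tau^2)$. Finally, let $t\ge T(\tau):=T_1+5q^2$. Cut $X\setminus F$ into at most $5q$ pieces, each within one block and of weight at most $1/(4q)$. Assign each piece to $q$ of the players $l>T_1$, using each player at most once. Lemma~\ref{lem:assign} gives $1-\lambda_t\le1/(q+1)+a/4\le2/q$.\qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:sym}]
Let $t_0=\lceil\sqrt{\ln n}\rceil$ and $\theta=(q+1)/(q-5)$. We define a profile $S$ in Example~\ref{ex:sym}. A player with $t\ge t_0$ successors claims only $\lceil\theta L/(\alpha t)\rceil$ cells, in a fresh block that avoids $A(1,\dots,1)$. The last $t_0$ players play a harmless equilibrium. So each earlier player earns at least $\theta/(\alpha t)$. By $(\ast)$ it suffices to hold her to $\theta/t$ when she deviates.

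Suppose that she deviates to a subset of $X\cup G$, for a body $X$ and a key $G$. The next node is $(t+1)$-admissible. Let $T=T(t+1)$. As $n\to\infty$ we have $T/t\to0$, uniformly for $t\ge t_0$. Partition $X$ in two ways: by blocks into $X_1,\dots,X_q$, some possibly empty, and into sets $Y_1,\dots,Y_q$ of weight $1/q$ each. For $i=1,\dots,t-T$, her $i$-th successor claims
\[
G\ \cup\ \bigl(X\setminus(X_i\cup Y_i\cup Y_{i+1}\cup Y_{i+2})\bigr)\ \cup\ R_i\,,
\]
where the indices of $X$ and $Y$ are taken modulo $q$. The reward $R_i$ has weight $3/q$ and lies in a fresh block of its own. This action is feasible, since its last two parts weigh at most $1$ together and meet at most $q$ blocks. The last $T$ players play a harmless equilibrium. The leading arc at its start does not depend on the rewards, so we can place the rewards away from this arc, from $X$ and from $G$.

Each of the first $t-T$ successors then earns at least $3/q$. If one of them deviates, Lemma~\ref{lem:amplify} holds her to $2/q$ on her body, and her key pays at most $1/q$. By $(\ast)$, these moves are the outcome of an exact equilibrium of the subgame. In it, every item of $X\cup G$ is claimed by at least
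\[
(q-4)\lfloor(t-T)/q\rfloor\ge(1-5/q)\,t
\]
successors, for large $n$. As $w(X\cup G)\le1+1/q$, the original deviator earns at most $\theta/t$.

So $S$ is the outcome of an $\alpha$-equilibrium. We have $w(S)\le\theta H_n/\alpha+n/L+2t_0$. Giving each player a block shows $w(\opt)\ge n$. The ratio is therefore at least $(1-o(1))\alpha n/(\theta\ln n)$, and $\theta\to1$ as $q\to\infty$.\qed
\end{proof}

This also tells us how much can be gained by controlling the order of play.

\begin{corollary}
In every game with $n$ players and equal sharing, there is an order of play for which all $\alpha$-equilibria have quality at least $(1-o(1))\frac{\ln n}{\alpha n}w(\opt)$. The same holds in expectation for a uniformly random order that is announced in advance. Both bounds are asymptotically tight.
\end{corollary}
\begin{proof}
Let $S$ be an equilibrium outcome with unclaimed set $U$. If player $i$ is the $t_i$-th last to move, then $\alpha u_i(S)\ge w(\opt_i\cap U)/t_i$. Let $m=\lceil\ln n\rceil$, and sum over the players with $t_i>m$. Since the sets $\opt_i$ are disjoint,
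\[
(\alpha+1/m)\,w(S)\ge\sum\nolimits_{i:\,t_i>m}w(\opt_i)/t_i\,.
\]
The right-hand side depends only on the order, and its average is $(H_n-H_m)w(\opt)/n$. Tightness follows from Theorem~\ref{thm:sym}, because all orders of a symmetric game are equivalent.\qed
\end{proof}

\section{Conclusions}
When items can be shared, the efficiency of sequential play is governed by the protection that the rule gives to the first claimant. Under the assumptions of Theorems~\ref{thm:main} and~\ref{thm:growth}, the shares of later claimants do not affect the leading term at all. The upper bounds never use that threats are credible, and yet they are tight in the limit.

Several questions remain. For symmetric games we have treated only equal sharing, and we do not know the exact ratio for rules with $0<s<1$. We also do not know the growth rate for rules that are not monotone. Finally, it would be interesting to know how much of the loss persists in throughput scheduling games, where the feasible sets come from machine schedules.

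\end{document}
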